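# Online Clustering with Experts: A Direct Proof of the Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choromanska and Monteleoni showed that an online algorithm which aggregates batch k-means approximation algorithms, each run on a sliding window, is competitive with the optimal k-means cost of the whole stream. They derive a regret bound for each of three weight updates, and then convert these bounds using a series of lemmas about windows. We give one short, self-contained proof of all four of their stated approximation guarantees, with the same algorithms, hypotheses and constants. It compares every window with one fixed clustering, and follows one number, the total weight on the approximate experts. It also shows that the additive terms in three of the four guarantees can be deleted.

## 1 Introduction

A user who must cluster a data stream often has several batch clustering methods at hand, and no way to know in advance which one suits the data. In *online clustering with experts* (OCE), introduced by Choromanska and Monteleoni [4], all of the methods are run on the most recent points, and their answers are averaged with weights that adapt over time.

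The main result of [4] is that this local procedure has a global guarantee. Without any distributional assumption, its cumulative loss is bounded in terms of the best clustering of everything seen so far. Our goal is to prove that result as directly as possible. We write "CM Theorem 6," and so on, for the numbered results of [4].

### 1.1 The k-means clustering objective

For a finite collection $X$ of points in $\mathbb{R}^d$, counted with multiplicity, the k-means cost of a set of centers $C$ is

$$\Phi_X(C)=\sum_{x\in X}\min_{c\in C}\|x-c\|^2 .$$

Its minimum over sets of at most $k$ centers is denoted $OPT_X$.

**Definition 1.** *A batch algorithm is **$b$-approximate** if its output $C$ satisfies $\Phi_X(C)\le b\cdot OPT_X$ for every input $X$.*

We do not restrict the size of $C$, so the bicriteria algorithms allowed in [4] are included.

Suppose there are $n$ experts, the windows have size at most $W$, and all points and centers have norm at most $R$. The guarantees of [4] (CM Theorems 6, 7 and 8, and CM Corollary 2) bound the cumulative loss at time $T$ by

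$$\frac{bW}{4R^2}\,OPT_T+\text{(an additive term)},$$

where $OPT_T$ is the optimal cost of the first $T$ points. For the Static-Expert update the additive term is $2\log n$, and only the best expert has to be $b$-approximate. For the Fixed-Share and Learn-$\alpha$ updates every expert is $b$-approximate, and the additive terms can grow linearly in $T$.

Our contribution is a single argument for all four bounds, based on two simplifications.

1. **One comparator for all windows.** The optimal centers of the whole stream are a feasible solution on each window. This gives, at each time, a loss bound shared by all the $b$-approximate experts. These bounds are summed by counting, so the optima of different windows never have to be combined, as they are in CM Lemmas 3–5.
2. **One weight for all approximate experts.** Since these experts share a loss bound, it does not matter how weight moves among them. We follow only their total weight. This removes the best partitions, hidden Markov models, relative entropies and discretization analysis of CM Theorems 3–5.

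The one ingredient of [4] that we keep is a classical one-step inequality (CM Theorem 1), which we prove in full. The tracking regret bounds of [4], which hold for arbitrary experts, are neither used nor reproved.

### 1.2 Related work

The closest work is [4], to which the model, the algorithms and the guarantees are due. Its evaluation framework adapts a proposal of Dasgupta [7], and its updates and regret analyses come from Herbster and Warmuth [9] and Monteleoni and Jaakkola [14].

Exponential weighting goes back to Littlestone and Warmuth [13] and Vovk [15]. Kivinen and Warmuth [10] analyzed weighted-average predictions through concavity of the exponentiated loss; see also [3, Section 3.3]. Lemma 1 below is an instance of their idea, and the telescoping of weights that follows it is standard. Bounds in terms of the initial weight of a *set* of experts appear in Freund and Schapire [8]. These standard tools already give a short proof of the Static-Expert regret bound, so for that update our saving lies in the first simplification. For the other two updates, even a textbook treatment needs a tracking regret analysis, which the second simplification removes.

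Several proofs in [4] are deferred to an appendix that we did not have. As we recall it, the proof of CM Theorem 1 also uses the triangle inequality and Jensen's inequality, and we claim no novelty for our proof of Lemma 1.

Later work on online k-means [12, 5, 1] uses different models. In particular, [5, 1] choose centers before receiving any information about the next point. Sliding-window clustering, *e.g.* [2], seeks a good solution for the current window only. We know of no later work that gives another proof of the guarantees of [4].

## 2 Online k-means approximation

Points $x_1,x_2,\dots$ arrive one at a time. At time $t$ the algorithm is charged the squared distance from $x_t$ to the center that it outputs, and the total charge up to time $T$ is compared with $OPT_T$.

As in [4], the experts at time $t$ are run on a window $W_t$ of at most $W$ consecutive points, ending with and including $x_t$. The aggregating algorithm forms its output from the experts' answers, and then looks at $x_t$ to update its weights. The main proof uses only two facts about the windows: $W_t$ contains $x_t$, and each observation belongs to at most $W$ windows.

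## 3 Online clustering with experts

We now specify the loss and the algorithms of [4].

### 3.1 Preliminaries

At time $t$, expert $i\in\{1,\dots,n\}$ outputs a set of centers $C_t^i$. Let $c_t^i$ be a member of $C_t^i$ nearest to $x_t$. We assume, as in [4], that $\|x_t\|\le R$ and $\|c_t^i\|\le R$. Logarithms are natural. We write $H$ for binary entropy and $D$ for binary relative entropy; we need only that both are nonnegative.

**Definition 2.** *Given a probability distribution $p_t$ over the experts, the algorithm's **output** is $\mathtt{clust}(t)=\sum_i p_t(i)\,c_t^i$. The **losses** of expert $i$ and of the algorithm at time $t$, and the algorithm's **cumulative loss**, are*

$$\ell_t^i=\frac{\|x_t-c_t^i\|^2}{4R^2},\qquad \ell_t=\frac{\|x_t-\mathtt{clust}(t)\|^2}{4R^2},\qquad L_T=\sum_{t=1}^T\ell_t .$$

The algorithm may also output further centers and be charged for the nearest one. This can only lower its loss.

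### 3.2 Algorithms

The three variants differ only in how they choose $p_t$. Every distribution below is initially uniform.

1. **Static-Expert.**
$$p_{t+1}(i)=\frac{p_t(i)\,e^{-\ell_t^i/2}}{Z_t},\qquad\text{where } Z_t=\sum_{h=1}^n p_t(h)\,e^{-\ell_t^h/2}. \tag{1}$$

2. **Fixed-Share($\alpha$).** After the update (1), each expert passes a fraction $\alpha$ of its weight to the other experts, in equal parts.

3. **Learn-$\alpha$.** Run Fixed-Share with each of the parameters $\alpha_1,\dots,\alpha_m$, obtaining distributions $p_{t,1},\dots,p_{t,m}$. Use $p_t=\sum_j\pi_t(j)\,p_{t,j}$, where the distribution $\pi_t$ is updated by $\pi_{t+1}(j)\propto\pi_t(j)\sum_i p_{t,j}(i)\,e^{-\ell_t^i/2}$.

We use the notation $Z_t$ of (1) however $p_t$ is chosen. The hindsight-optimal parameter $\alpha^*$ is one for which Fixed-Share minimizes the log-loss $-\sum_{t\le T}\log Z_t$.

## 4 Performance guarantees

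Sections 4.1 and 4.2 contain the complete proof. Section 4.3 records a by-product, on which nothing else depends.

### 4.1 A one-step bound

**Lemma 1.** *For any distribution $p_t$, we have $Z_t\le e^{-\ell_t/2}$.*

*Proof.* The function $f(r)=e^{-r^2/2}$ is decreasing on $[0,1]$, and it is concave there because $f''(r)=(r^2-1)f(r)$. The numbers $r_i=\|x_t-c_t^i\|/(2R)$ lie in $[0,1]$, and the triangle inequality gives $\sqrt{\ell_t}\le\sum_i p_t(i)\,r_i$. Hence

$$Z_t=\sum_i p_t(i)f(r_i)\le f\Big(\sum_i p_t(i)\,r_i\Big)\le f\big(\sqrt{\ell_t}\big)=e^{-\ell_t/2}.\qquad\square$$

### 4.2 Approximation guarantees

**Theorem 1.** *Let $G$ be a nonempty set of experts that are $b$-approximate and are run on the windows $W_t$. The remaining experts are arbitrary. Suppose that either*

*(a) the distributions $p_t$ are those of Static-Expert, or*

*(b) $G$ contains all the experts, and the distributions $p_t$ are arbitrary.*

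*Then for every stream and every $T$,*

$$L_T\le\frac{bW}{4R^2}\,OPT_T+2\log\frac{n}{|G|}.$$

*Proof.* Let $C^*$ be an optimal set of centers for $x_1,\dots,x_T$, and put $\beta_t=\frac{b}{4R^2}\Phi_{W_t}(C^*)$. Since $x_t\in W_t$, every $i\in G$ satisfies

$$\ell_t^i\le\frac{\Phi_{W_t}(C_t^i)}{4R^2}\le\frac{b\cdot OPT_{W_t}}{4R^2}\le\beta_t . \tag{2}$$

Let $q_t=\sum_{i\in G}p_t(i)$. Then

$$q_{t+1}=\frac1{Z_t}\sum_{i\in G}p_t(i)\,e^{-\ell_t^i/2}\ \ge\ q_t\,e^{(\ell_t-\beta_t)/2}. \tag{3}$$

The equality is the update (1) in case (a), and it reads $1=1$ in case (b). The inequality follows from (2) and Lemma 1. Since $q_1=|G|/n$ and $q_{T+1}\le1$, iterating (3) and taking logarithms gives

$$L_T\le\sum_{t=1}^T\beta_t+2\log\frac n{|G|}. \tag{4}$$

Finally, each observation belongs to at most $W$ windows, so $\sum_{t\le T}\Phi_{W_t}(C^*)\le W\cdot OPT_T$. $\square$

In case (b) one can even skip Lemma 1. By (2), all the centers $c_t^i$ lie in the ball of radius $2R\sqrt{\beta_t}$ around $x_t$. So does any weighted average of them, and therefore $\ell_t\le\beta_t$.

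The guarantees of [4] are special cases.

**Corollary 1** (CM Theorems 6, 7, 8 and CM Corollary 2)**.** *Let the experts be run on sliding windows of size at most $W$. If the best expert in hindsight is $b$-approximate, then Static-Expert satisfies*

$$L_T\le\frac{bW}{4R^2}OPT_T+2\log n. \tag{5}$$

*If every expert is $b$-approximate, then for each $s<T$, with $\alpha'=s/(T-1)$, Fixed-Share($\alpha$) satisfies*

$$L_T\le\frac{bW}{4R^2}OPT_T+2\Big[\log n+s\log(n-1)+(T-1)\big(H(\alpha')+D(\alpha'\|\alpha)\big)\Big], \tag{6}$$

$$L_T\le\frac{bW}{4R^2}OPT_T+2(T-1)\,D(\alpha^*\|\alpha), \tag{7}$$

*and Learn-$\alpha$ satisfies*

$$L_T\le\frac{bW}{4R^2}OPT_T+2(T-1)\min_j D(\alpha^*\|\alpha_j)+\log m. \tag{8}$$

*Proof.* For (5), apply Theorem 1(a) with $G$ consisting of the best expert. For (6)–(8), Theorem 1(b) gives $L_T\le\frac{bW}{4R^2}OPT_T$, and the remaining terms are nonnegative. (Sharing requires $n\ge2$.) $\square$

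In [4], the hypothesis that every expert is $b$-approximate is written out for (6) and left implicit for (7) and (8). Section 5 shows that those two bounds fail if $b$ is instead the factor of the best expert.

### 4.3 Long windows

The derivation of (4) works for any numbers $\beta_t$ that bound the losses of the experts in $G$. A more careful use of $C^*$ then improves the dependence on $W$ from linear to logarithmic. The averaging step below is the one used to bound sensitivities in coreset constructions [11]; online sensitivities for clustering are studied in [6].

**Proposition 1.** *For $b\ge1$, Theorem 1 remains true with the factor $W$ replaced by $9k(1+\log W)$.*

*Proof.* Assign each $x_u$ to a nearest center of $C^*$, at squared distance $\delta_u$. Let $m_t\ge1$ be the number of points of $W_t$ assigned to the same center as $x_t$. For each such point $x_u$ and each $i\in G$, the triangle and Cauchy–Schwarz inequalities give

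$$\|x_t-c_t^i\|^2\le3\Big(\delta_t+\delta_u+\min_{c\in C_t^i}\|x_u-c\|^2\Big).$$

Averaging over these $m_t$ points, and using $\Phi_{W_t}(C_t^i)\le b\,\Phi_{W_t}(C^*)$, shows that (4) holds with

$$4R^2\beta_t=3\delta_t+\frac{3(1+b)}{m_t}\,\Phi_{W_t}(C^*).$$

Now fix $u$, and consider the at most $W$ times $t\le T$ whose window contains observation $u$. Group them by the center assigned to $x_t$. The $j$-th time in a group has $m_t\ge j$, because $W_t$ contains $x_u,\dots,x_t$. So the sum of $1/m_t$ over all these times is at most $k(1+\log W)$. The coefficient of $\delta_u$ in $4R^2\sum_t\beta_t$ is therefore at most

$$3+3(1+b)k(1+\log W)\le9bk(1+\log W).$$

Since $\sum_{u\le T}\delta_u=OPT_T$, the claim follows. $\square$

## 5 An example

We check that $b$ in (7) and (8) cannot be taken to be the factor of the best expert alone. Let $k=d=1$, $n=W=T=2$ and $R=4$, and let the stream be $x_1=1$, $x_2=-1$. On a window with mean $\mu$ and variance $\sigma^2$, the first expert outputs $\mu$ and the second outputs $\mu+4\sigma$. The first is $1$-approximate and the second is $17$-approximate.

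At time 1 both experts have zero loss, so $p_2$ is uniform for every $\alpha$. Every $\alpha$ is thus hindsight-optimal. Taking $\alpha=\alpha^*$ in (7), or $m=1$ and $\alpha_1=\alpha^*$ in (8), makes the additive terms zero.

At time 2 the experts output $0$ and $4$, so $\mathtt{clust}(2)=2$ and $4R^2L_2=9$. But $OPT_2=2$, so either bound with $b=1$ would give $4R^2L_2\le4$.

## 6 Conclusions and future work

The approximation guarantees for OCE follow from the concavity of one scalar function, one recurrence for the weight on the approximate experts, and the fact that each observation lies in at most $W$ windows. When all the experts are $b$-approximate, the guarantee holds for every weighting and needs no additive term. The advantage of Fixed-Share and Learn-$\alpha$ on changing data is therefore expressed by the regret bounds of [4], rather than by these approximation guarantees.

Proposition 1 shows that the factor $W$ is not optimal for long windows. We leave open the right dependence on $k$ and $W$.
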